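# A Non-asymptotic Sphere-Packing Bound without a Power Constraint: How Steep Can the Error Curve of a Gaussian Code Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sphere-packing bounds for Gaussian channels start from a limit on power or density. This paper proves one that uses only the blocklength $n$, the number $M=e^{nR}$ of signal points, and one point of the error curve. For every constellation in white Gaussian noise and every loss in $[0,1]$, the optimal risk can cross an explicit family of Bessel tail curves, on their domains, in one direction only. The statement is exact at every blocklength. It implies that a code's gap in decibels to Shannon's sphere-packing exponent never shrinks as the noise decreases. It also determines the narrowest possible waterfall: as $n$ and $M$ grow at arbitrary relative speeds, the least change in the logarithm of the noise amplitude that takes the block error probability from $\epsilon_1$ to $\epsilon_2$ is asymptotic to $[Q^{-1}(\epsilon_1)-Q^{-1}(\epsilon_2)]/\sqrt{2n\tanh R}$. For one-hop Gaussian networks with deterministic encoders and no feedback, the bound turns any weak converse into a sphere-packing converse, whatever the input constraints. The proof uses optimal transport to build receiver coordinates in which the noise level acts through a single scalar.

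**Index Terms:** Finite blocklength, sphere packing, error exponent, optimal transport, multiple access channel (MAC), broadcast channel (BC).

## I. Introduction

A short code is usually judged by its waterfall curve, which plots error probability against noise level. The steepness of this curve determines the margin needed for high reliability. In a multiuser system, it also determines how much interference the code tolerates.

Bao, Xu, and You [1] proposed carrying single-user finite-blocklength results over to the Gaussian MAC and BC through an equivalent signal-to-interference-plus-noise ratio (SINR). They also argued for placing codewords inside the power sphere. Their analysis concerns one random ensemble, and it raises a question about all codes. If signal points may be placed anywhere, how does performance at one noise level constrain performance at another? In particular, can leaving the sphere produce a steeper waterfall?

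Under a power constraint, the best performance at a given noise level is well understood. In the large deviation regime, Shannon's sphere-packing exponent is exact above the critical rate [2]. In the central limit regime, the normal approximation [3] has been refined to fourth-order bounds [4]. Tan obtained matching second-order converses for the two-user MAC at its corner points [5] and for the two-user BC [6]. Poltyrev [7] replaced the power constraint by a density constraint. These bounds say little about the shape of the curve of a code that operates far from its power or density limit.

Two earlier results do concern shape. Tillich and Zémor [8] bounded steepness from below in terms of minimum distance. Loyka, Kostina, and Gagnon [9], the closest work to ours, bounded it from above for arbitrary constellations by comparing each decision region with a ball. Their bound depends only on $n$ and permits waterfalls of width about $n^{-1/2}$. We show that the true limit depends on the rate, and has the larger order $(\log M)^{-1/2}$ at low rates.

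**Table I. Comparison with related works**

| Paper | Information used | Conclusion |
|---|---|---|
| [2]–[6] | $n$, rates, power | Limits at a given noise level |
| [7] | $n$, density | Limits at a given noise level |
| [8] | Minimum distance | Lower bound on steepness |
| [9] | $n$ | Upper bound on steepness |
| This paper | $n$, $M$ | Upper bound on steepness, asymptotically attained at all rates |

### A. Contributions

*1) An exact comparison for every constellation.* Theorem 1 shows that the optimal risk, for any loss in $[0,1]$, crosses each Bessel reference curve in one direction only on that curve's domain. Corollary 1 gives closed forms. One of them says that, for any $M\ge2$ equiprobable points in any dimension, the minimum block error probability $\epsilon(\sigma)$ makes

$$
\sigma\left(\sqrt{\log M}+\sqrt{\log(1/\epsilon(\sigma))}\right)
$$

a non-decreasing function of the noise amplitude $\sigma$.

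*2) The narrowest waterfall.* Theorem 2 finds the least width between two fixed block error probabilities as $\min(n,M)\to\infty$. Random spherical codes attain it. Thus no placement of points off the sphere gives an asymptotically steeper curve.

*3) Transfer to multiuser channels.* Theorem 3 gives a sphere-packing converse for one-hop Gaussian networks with deterministic encoders and no feedback, including networks of unknown capacity. Theorem 4 bounds the error of successive interference cancellation (SIC) for arbitrary, randomly rotated codebooks. It needs their peak powers and one single-user operating point for each.

The proof combines Caffarelli's contraction theorem [10], [11] with comparison of experiments in the sense of Blackwell [12]. Transport methods were used earlier for interference channels by Polyanskiy and Wu [13] and for the entropy power inequality by Rioul [14].

Section II gives the models and Section III constructs the receiver coordinates. Section IV contains the main results, Section V evaluates them, and Section VI concludes.

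### B. Notation

Logarithms are natural. The vector $\mathbf G$ is standard Gaussian in $\mathbb R^n$, with density $\varphi$. The scalar Gaussian distribution function is $\Phi$, and $Q=1-\Phi$. The modified Bessel function of the first kind is $I_d$.

## II. System Models

### A. One Receiver

A *constellation* is a list $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$, with no restriction on the points. Let $R>0$ satisfy $M\le e^{nR}$. Message $m$ has probability $\pi_m$, and the receiver observes

$$
\mathbf Y=\mathbf x_m+\sigma\mathbf G .
$$

It chooses a decision $d$ from a finite set and incurs a loss $\ell(m,d)\in[0,1]$. The *error curve* $\epsilon(\sigma)$ is the least expected loss over decision rules, which may depend on $\sigma$. It is non-decreasing, because the receiver can add noise.

The main example is the maximum-likelihood block error probability with equiprobable messages. The model also covers list error, bit error rate, and the error probability for one user's message.

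### B. MAC, BC, and Other One-Hop Networks

Consider deterministic encoders without feedback and at most $e^{nR}$ message tuples, so that $R$ bounds the sum rate. Each of finitely many receivers observes a function of the tuple plus white Gaussian noise. All noise amplitudes are fixed multiples of a common parameter $\sigma$.

After scaling, receiver $i$ is an instance of Section II-A, with an error curve $\epsilon_i$. Its constellation consists of sums of codewords in a MAC, and of the transmitted blocks in a BC.

Let $\mathcal F_n$ be any non-empty class of such codes. It may impose power, amplitude, alphabet, or structural constraints. Define the optimal error and the noise threshold by

$$
\epsilon_n^\star(\sigma)=\inf_{\mathcal F_n}\max_i\epsilon_i(\sigma),\qquad
\nu^\star=\sup\Big\{\sigma:\liminf_{n\to\infty}\epsilon_n^\star(\sigma)=0\Big\}.
$$

Any weak converse gives an upper bound on $\nu^\star$.

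## III. Receiver Coordinates for an Arbitrary Constellation

### A. The Bessel Family

For every real $d>0$ and $\theta>0$, one has [15, Sec. XIII.3]

$$
\int_0^\infty \frac dv\, I_d(v)\,e^{-v\cosh\theta}\,dv=e^{-d\theta}. \tag{1}
$$

Hence

$$
w_\theta(v)=\frac{n}{2v}\,I_{n/2}(v)\exp\Big(\frac{n\theta}{2}-v\cosh\theta\Big),\qquad v>0, \tag{2}
$$

is a probability density. Let $V_\theta$ have this density. For even $n$, it is the time at which a random walk with up and down rates $e^{\theta}/2$ and $e^{-\theta}/2$ first reaches $n/2$.

Fix any $\nu>0$, which serves as a nominal noise threshold, and put

$$
\theta(\sigma)=2\operatorname{arsinh}\Big(\frac\nu\sigma\sinh R\Big)-R,\qquad
\sigma\in\mathcal D_\nu=\big(0,\,2\nu\cosh(R/2)\big). \tag{3}
$$

This is a decreasing bijection from $\mathcal D_\nu$ onto $(0,\infty)$, with $\theta(\nu)=R$.

### B. The Transport Map

We use two published facts. Let $p$ be a smooth positive density with finite second moment and $-\nabla^2\log p\preceq\mathbf I$. Let $T$ be the Brenier map from $p$ to $\varphi$, that is, the gradient of a convex function that pushes $p$ forward to $\varphi$.

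First, $T$ is 1-Lipschitz [10], [11, Th. 1]. Second, the Monge–Ampère equation

$$
p(\mathbf u)=\varphi(T(\mathbf u))\det\nabla T(\mathbf u) \tag{4}
$$

holds almost everywhere [16]. Thus $\nabla T$ is almost everywhere symmetric, with eigenvalues $\mu_1,\dots,\mu_n\in(0,1]$.

These facts apply to

$$
p(\mathbf u)=\frac1M\sum_{m=1}^M\varphi(\mathbf u-\mathbf x_m), \tag{5}
$$

because $\log(p/\varphi)$ is the logarithm of a sum of exponentials of affine functions, and so is convex.

### C. Reduction to One Scalar

**Lemma 1.** *For every constellation with $M\le e^{nR}$ and every $\nu>0$, there are homeomorphisms $\Psi_\sigma$ of $\mathbb R^n$ and Markov kernels $K_m$ such that*

$$
\Pr\{\Psi_\sigma^{-1}(\mathbf x_m+\sigma\mathbf G)\in\mathcal A\}
=\int_0^\infty K_m(\mathcal A\mid v)\,w_{\theta(\sigma)}(v)\,dv \tag{6}
$$

*for all $m$, all $\sigma\in\mathcal D_\nu$, and all Borel sets $\mathcal A$. The maps do not depend on $m$, and the kernels do not depend on $\sigma$.*

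*Proof:* Rescale so that $\nu=1$, and let $T$ be the Brenier map of (5).

*Step 1: The coordinates.* For $\theta=\theta(\sigma)$, set

$$
a=\frac{\sinh\frac{R+\theta}2}{\sinh R}=\frac1\sigma,\qquad
b=\frac{\sinh\frac{R-\theta}2}{\sinh R},\qquad
\beta=\frac ba,\qquad \tau=ab .
$$

Since $\theta>0$, we have $|\beta|<1$. Direct expansion gives

$$
a+be^{\mp R}=e^{\pm(\theta-R)/2},\qquad
a^2+2\tau\cosh R+b^2=1,\qquad
\tau=\frac{\cosh R-\cosh\theta}{2\sinh^2R}. \tag{7}
$$

Define $\Psi_\sigma(\mathbf u)=\mathbf u+\beta T(\mathbf u)$. Since $\beta T$ is a strict contraction, $\Psi_\sigma$ is a bi-Lipschitz bijection.

Fix $m$, and write $\mathbf z=\mathbf u-\mathbf x_m$ and $\mathbf t=T(\mathbf u)$. By change of variables, $\Psi_\sigma^{-1}(\mathbf x_m+\sigma\mathbf G)$ has density

$$
f_\theta(\mathbf u)=\varphi(a\mathbf z+b\mathbf t)\prod_{i=1}^n(a+b\mu_i).
$$

In particular, $f_R(\mathbf u)=\varphi(\mathbf z)$.

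*Step 2: The likelihood ratio.* The size of the constellation enters only through $p(\mathbf u)\ge e^{-nR}\varphi(\mathbf z)$. By (4), this inequality reads

$$
\delta:=\sum_i\log(e^R\mu_i)-\frac{\|\mathbf t\|^2-\|\mathbf z\|^2}{2}\ge0 .
$$

Using $1-a^2=2\tau\cosh R+b^2$, we obtain

$$
\log\frac{f_\theta}{f_R}
=\tau\big(\|\mathbf z\|^2\cosh R-\langle\mathbf z,\mathbf t\rangle\big)+b^2\delta
+\sum_i\big[\log(a+b\mu_i)-b^2\log(e^R\mu_i)\big]. \tag{8}
$$

For $0<r\le1$, let

$$
F(r)=\log(a+br)-b^2\log(e^Rr)-\tau(r-e^{-R}).
$$

By (7), $F(e^{-R})=(\theta-R)/2$ and

$$
F'(r)=g_r\cdot\Big(2\cosh R-r-\frac1r\Big),\qquad
g_r:=\frac{ab^2}{a+br}=\frac{\tau\beta}{1+\beta r}.
$$

Note that $g_0=b^2$. The factor $2\cosh R-r-1/r$ is negative on $(0,e^{-R})$ and positive on $(e^{-R},1]$. Integrating it from $e^{-R}$ to $\mu_i$ therefore gives a nonnegative weight, on whichever side $\mu_i$ lies.

Let $\omega_{\mathbf u}$ be the measure on $[0,1)$ that has an atom of mass $\delta$ at zero, together with the density

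$$
\Big|2\cosh R-r-\frac1r\Big|\;\#\{i:\ r\text{ lies between }e^{-R}\text{ and }\mu_i\}.
$$

It is finite and nonnegative. Equation (8) becomes

$$
\log\frac{f_\theta(\mathbf u)}{f_R(\mathbf u)}
=\frac n2(\theta-R)+\tau\,\xi(\mathbf u)+\int g_r\,\omega_{\mathbf u}(dr), \tag{9}
$$

where

$$
\xi(\mathbf u)=\|\mathbf z\|^2\cosh R-\langle\mathbf z,\mathbf t\rangle+\sum_i(\mu_i-e^{-R}).
$$

Neither $\xi$ nor $\omega_{\mathbf u}$ depends on $\theta$.

*Step 3: The last term of (9) is a cumulant generating function in $\tau$.* For $0\le r<1$ and $0\le\psi\le\pi$, define

$$
\varrho_r(d\psi)=\frac2\pi\,\frac{\sin^2\psi}{1+2r\cos\psi+r^2}\,d\psi,\qquad
y(\psi)=2\cosh R+2\cos\psi .
$$

Apply the expansion

$$
\frac{\sin\psi}{1-2s\cos\psi+s^2}=\sum_{j\ge0}s^j\sin((j+1)\psi),\qquad |s|<1,
$$

with $s=\beta$ and with $s=-r$. Orthogonality of the sines gives

$$
\int\frac{\varrho_r(d\psi)}{1-2\beta\cos\psi+\beta^2}=\frac1{1+\beta r}.
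$$

Taking $\beta=0$ shows that $\varrho_r$ is a probability measure. By (7), $1-\tau y=a^2(1-2\beta\cos\psi+\beta^2)>0$. Since $\tau=a^2\beta$, it follows that

$$
g_r=\int\frac{\tau^2}{1-\tau y}\,\varrho_r(d\psi)
=\int\frac1{y^2}\Big(\frac1{1-\tau y}-1-\tau y\Big)\varrho_r(d\psi). \tag{10}
$$

Draw $\mathbf U\sim f_R$. Given $\mathbf U=\mathbf u$, draw a Poisson process $(\psi_j)$ with intensity

$$
\Lambda_{\mathbf u}(d\psi)=y(\psi)^{-2}\int\varrho_r(d\psi)\,\omega_{\mathbf u}(dr).
$$

This intensity is measurable in $\mathbf u$. It is finite because $y\ge2\cosh R-2>0$. With independent unit exponential variables $E_j$, put

$$
H=\sum_jy(\psi_j)E_j-\int y\,d\Lambda_{\mathbf u}.
$$

The compound Poisson formula and (10) yield

$$
\mathbb E\{e^{\tau H}\mid\mathbf U=\mathbf u\}=\exp\int g_r\,\omega_{\mathbf u}(dr).
$$

*Step 4: The scalar.* Set $V=(\xi(\mathbf U)+H)/(2\sinh^2R)$. The joint law of $(\mathbf U,V)$ does not depend on $\theta$. By (7) and (9),

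$$
f_\theta(\mathbf u)=f_R(\mathbf u)\,
\mathbb E\big\{e^{n(\theta-R)/2+(\cosh R-\cosh\theta)V}\mid\mathbf U=\mathbf u\big\}. \tag{11}
$$

The left side integrates to one. Hence

$$
\mathbb E\{e^{(\cosh R-\cosh\theta)V}\}=e^{n(R-\theta)/2}\qquad\text{for all }\theta>0 .
$$

This specifies the moment generating function of $V$ in a neighborhood of zero. By (1), $V$ has density $w_R$.

The exponential in (11) equals $w_\theta(V)/w_R(V)$. Taking $K_m(\cdot\mid v)$ to be the conditional law of $\mathbf U$ given $V=v$ proves (6). ∎

## IV. Main Results

We give two non-asymptotic bounds for one receiver, then the least waterfall width, and then two multiuser bounds.

### A. Two Non-asymptotic Bounds

For $\nu,c>0$, define the reference curve

$$
B_{\nu,c}(\sigma)=\Pr\{V_{\theta(\sigma)}>c\},\qquad\sigma\in\mathcal D_\nu .
$$

**Theorem 1.** *For every error curve of Section II-A and all $\nu,c>0$, the function*

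$$
\sigma\longmapsto\frac{\epsilon(\sigma)-B_{\nu,c}(\sigma)}{w_{\theta(\sigma)}(c)} \tag{12}
$$

*is non-increasing on $\mathcal D_\nu$. In particular, for $\sigma_1<\sigma_2$ in $\mathcal D_\nu$,*

$$
\begin{aligned}
\epsilon(\sigma_2)\ge B_{\nu,c}(\sigma_2)&\ \Longrightarrow\ \epsilon(\sigma_1)\ge B_{\nu,c}(\sigma_1),\\
\epsilon(\sigma_1)\le B_{\nu,c}(\sigma_1)&\ \Longrightarrow\ \epsilon(\sigma_2)\le B_{\nu,c}(\sigma_2).
\end{aligned}
$$

*Proof:* Write $\theta_i=\theta(\sigma_i)$, and let $d(\cdot)$ be an optimal rule at $\sigma_1$. Define

$$
\lambda(v)=\sum_m\pi_m\int\ell\big(m,d(\Psi_{\sigma_1}(\mathbf u))\big)\,K_m(d\mathbf u\mid v)\in[0,1].
$$

At noise level $\sigma_2$, use the rule $d\circ\Psi_{\sigma_1}\circ\Psi_{\sigma_2}^{-1}$. Lemma 1 gives

$$
\epsilon(\sigma_1)=\int\lambda\,w_{\theta_1}\,dv,\qquad
\epsilon(\sigma_2)\le\int\lambda\,w_{\theta_2}\,dv . \tag{13}
$$

Since $\theta_1>\theta_2>0$, the ratio $L=w_{\theta_2}/w_{\theta_1}$ increases in $v$. Therefore

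$$
\big(\lambda(v)-\mathbf 1\{v>c\}\big)\big(L(v)-L(c)\big)\le0 .
$$

Integrating against $w_{\theta_1}$ gives

$$
\epsilon(\sigma_2)-B_{\nu,c}(\sigma_2)\le L(c)\,\big[\epsilon(\sigma_1)-B_{\nu,c}(\sigma_1)\big],
$$

which is the claimed monotonicity. ∎

To apply the theorem, pass a reference curve through one known point of $\epsilon$. It is a converse at all smaller noise levels and a guarantee at all larger ones in $\mathcal D_\nu$. One parameter remains free for optimization.

As $R\to\infty$, (1) shows that $V_{\theta(\sigma)}\cosh R$ tends in law to $\sigma^2\|\mathbf G\|^2/(2\nu^2)$. The reference curves then become the probabilities of leaving a ball, as in [9].

For a closed form, let $\rho\ge1$, put $\theta=2\operatorname{arsinh}(\rho\sinh R)-R$, and define

$$
E(R,\rho)=\frac{\cosh\theta-\cosh R}{2\sinh R}-\frac{\theta-R}{2}. \tag{14}
$$

It increases continuously and strictly from $0$ to $\infty$ with $\rho$.

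This is Shannon's sphere-packing exponent at signal-to-noise ratio $\gamma=\rho^2(e^{2R}-1)$, which lies $20\log_{10}\rho$ dB above the capacity limit. Indeed, the formula in [2] is

$$
\frac\gamma2-\frac{J\sqrt\gamma\cos\vartheta}2-\log(J\sin\vartheta),
$$

where $\sin\vartheta=e^{-R}$ and $J>0$ solves $J-1/J=\sqrt\gamma\cos\vartheta$. Here $\sqrt\gamma\cos\vartheta=2\rho\sinh R$, so $J=e^{(R+\theta)/2}$. Then (7), with $a=\rho$, gives (14).

**Corollary 1.** *For every error curve of Section II-A and all $0<\sigma_1<\sigma_2\le\nu$,*

$$
\epsilon(\sigma_1)\le e^{-nE(R,\nu/\sigma_1)}\ \Longrightarrow\
\epsilon(\sigma_2)\le e^{-nE(R,\nu/\sigma_2)}. \tag{15}
$$

*If $\epsilon>0$, define $\nu_{\rm eff}(\sigma)\ge\sigma$ by $\epsilon(\sigma)=e^{-nE(R,\nu_{\rm eff}(\sigma)/\sigma)}$. Then $\nu_{\rm eff}$ is non-decreasing on $(0,\infty)$. For $M\ge2$, so is*

$$
\sigma\left(\sqrt{\log M}+\sqrt{\log(1/\epsilon(\sigma))}\right). \tag{16}
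$$

*Proof:* The case $\sigma_2=\nu$ is trivial, so let $\sigma_2<\nu$. Put $k_i=\cosh\theta_i-\cosh R$, $E_i=E(R,\nu/\sigma_i)$, and $\bar v=n/(2\sinh R)$. By (2) and (14),

$$
e^{nE_i}w_{\theta_i}(v)=w_R(v)\,e^{-k_i(v-\bar v)} .
$$

Let $\alpha=k_2/k_1\in(0,1)$. From (13), the bound $\lambda\le\lambda^\alpha$, and Jensen's inequality,

$$
e^{nE_2}\epsilon(\sigma_2)\le\int\big(\lambda(v)e^{-k_1(v-\bar v)}\big)^{\alpha}w_R(v)\,dv
\le\big(e^{nE_1}\epsilon(\sigma_1)\big)^\alpha .
$$

This proves (15).

Now take $\nu=\nu_{\rm eff}(\sigma_1)$ and any $\sigma_2>\sigma_1$. If $\sigma_2\le\nu$, then (15) gives $\nu_{\rm eff}(\sigma_2)\ge\nu$. Otherwise $\nu_{\rm eff}(\sigma_2)\ge\sigma_2>\nu$.

Finally, appending zero coordinates to the constellation leaves $\epsilon$ unchanged. As $n\to\infty$ with $M$ fixed, (14) gives

$$
nE(n^{-1}\log M,\rho)\to(\rho-1)^2\log M .
$$

The inverses of these increasing functions also converge. Thus (16) is a pointwise limit of the non-decreasing functions $\nu_{\rm eff}\sqrt{\log M}$. ∎

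Codes are often ranked by their distance in decibels from a sphere-packing benchmark [17]. For a code of power $P$ and the benchmark $e^{-nE}$, that distance is the ratio $P/[\nu_{\rm eff}^2(e^{2R}-1)]$. Corollary 1 shows that it can never shrink as the noise decreases.

The exponent in (15) is best possible when $R$ is at least the critical rate at $\gamma=\nu^2(e^{2R}-1)/\sigma_1^2$. In that range, random spherical codes of power $\nu^2(e^{2R}-1)$ have $\epsilon(\sigma_i)=e^{-nE_i+o(n)}$ at both noise levels [2].

### B. The Narrowest Waterfall

Fix $0<\epsilon_1<\epsilon_2<1$, and put

$$
\Delta=Q^{-1}(\epsilon_1)-Q^{-1}(\epsilon_2),\qquad\kappa=\sqrt{2n\tanh R}.
$$

**Theorem 2.** *There is a constant $C$, depending only on $\epsilon_1$ and $\epsilon_2$, with the following property. If an error curve of Section II-A has $\epsilon(\sigma_1)\le\epsilon_1$ and $\epsilon(\sigma_2)\ge\epsilon_2$, then*

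$$
\log\frac{\sigma_2}{\sigma_1}\ge\frac\Delta\kappa-\frac C{\kappa^2}. \tag{17}
$$

*Conversely, let $\min(n,M)\to\infty$ and $R=n^{-1}\log M$. There are equal-energy codes whose block error probabilities satisfy the same two conditions with*

$$
\log\frac{\sigma_2}{\sigma_1}=(1+o(1))\,\frac\Delta\kappa .
$$

*Proof:* The lower bound follows from Theorem 1 and a normal approximation of $V_\theta$ that is uniform in $R$. Random spherical codes attain it. Appendix A gives both arguments. ∎

The rate may tend to zero or to infinity here. In those two limits, $\kappa$ is asymptotic to $\sqrt{2\log M}$ and $\sqrt{2n}$, respectively.

### C. Two Bounds for Multiuser Channels

**Theorem 3.** *For every network and code class of Section II-B, Theorem 1 and the bounds (15) and (17) hold with $\epsilon_n^\star$ in place of $\epsilon$. If $R$ is fixed and $0<\sigma<\nu^\star<\infty$, then*

$$
\limsup_{n\to\infty}-\frac1n\log\epsilon_n^\star(\sigma)\le E(R,\nu^\star/\sigma). \tag{18}
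$$

*Proof:* Monotonicity of (12) is preserved by maxima and infima. The proof of (17) uses only that property and the monotonicity of $\epsilon$. For (15) with $\sigma_2<\nu$, apply Corollary 1 to each receiver of a nearly optimal code, with $\nu'\in(\sigma_2,\nu)$ in place of $\nu$. Then let $\nu'\uparrow\nu$.

If (18) fails, there is $\nu>\nu^\star$ such that $\epsilon_n^\star(\sigma)\le e^{-nE(R,\nu/\sigma)}$ for infinitely many $n$. Choose $\sigma_2\in(\nu^\star,\nu)$. By (15), $\epsilon_n^\star(\sigma_2)\to0$ along those blocklengths. This contradicts the definition of $\nu^\star$. ∎

Thus a network operating a given number of decibels from its own threshold has no better exponent than Shannon's sphere-packing exponent at the same margin and sum rate. For a MAC under the joint error criterion, the bound can also be applied to each subset of users, since revealing the other messages only helps.

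The power-limited single-user channel attains (18) above its critical rate. A particular multiuser channel need not attain it.

For the achievability direction, consider a MAC receiver, or one receiver of a superposition BC, that observes

$$
\mathbf Y=\sum_{j=1}^K\mathbf O_j\mathbf x_j(m_j)+\sigma\mathbf G .
$$

The messages are independent and uniform. The $\mathbf O_j$ are independent, uniformly distributed orthogonal matrices known to the receiver. Codebook $j$ is arbitrary, includes the channel gain, has rate $R_j>0$, and satisfies $\|\mathbf x_j(m)\|^2\le nP_j$.

The receiver performs nearest-neighbor SIC in the order $1,\dots,K$. The interference-plus-noise power at stage $j$ is at most

$$
s_j^2=\sigma^2+\sum_{l>j}P_l .
$$

**Theorem 4.** *Suppose that codebook $j$, used alone at noise level $\sigma_j$, has block error probability at most $e^{-nE(R_j,\nu_j/\sigma_j)}$, where $\sigma_j\le s_j\le\nu_j$. Then, on average over the rotations,*

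$$
\Pr\{\text{an error occurs in stages }1,\dots,i\}
\le\frac{2e^3}{9}\sum_{j=1}^i e^{-nE(R_j,\nu_j/s_j)} .
$$

*Proof:* A tail comparison of Pinelis [18] replaces the interference by Gaussian noise, at the cost of the stated constant. Corollary 1 then moves each codebook from $\sigma_j$ to $s_j$. See Appendix B. ∎

This is an equivalent-SINR bound of the kind sought in [1], valid for arbitrary codebooks. We use a tail comparison because the convex-order comparison in [1] does not apply directly to error probabilities: a bounded convex function on $\mathbb R^n$ is constant.

## V. Numerical Evaluation

Table II evaluates (14) at a margin of 2 dB. It also lists $1/\sqrt{\tanh R}$, the factor by which the least waterfall width exceeds the value given by comparison with a ball.

**Table II. Effect of the rate**

| Bits per real channel use | 1/4 | 1/2 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
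| $E(R,\rho)$ at 2 dB | 0.0115 | 0.0221 | 0.0391 | 0.0557 | 0.0622 |
| $1/\sqrt{\tanh R}$ | 2.41 | 1.73 | 1.29 | 1.06 | 1 |

For example, take any code with $n=1000$ and $M=2^{500}$ whose error probability is at most $2.4\times10^{-10}$ at some noise level. With 1 dB more noise, (15) guarantees an error probability below $7.2\times10^{-3}$. The same calculation with $R=\infty$, which ignores the size of the code, gives about $0.49$.

## VI. Conclusion

The blocklength and size of a constellation limit how quickly its optimal error can change with the level of white Gaussian noise. The limit holds exactly at every blocklength and requires no power constraint. Spherical codes attain it asymptotically at fixed error probabilities, and in exponent above the critical rate. It passes directly to one-hop multiuser channels with deterministic encoders and no feedback.

We do not claim that the Bessel curves are attained for finite $n$ and $M$. Finding the steepest constellation of a given finite size remains open.

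## Appendix A: Proof of Theorem 2

### A. The Lower Bound

By (1),

$$
\log\mathbb E\{e^{-tV_\theta}\}=\frac n2\big[\theta-\operatorname{arcosh}(\cosh\theta+t)\big].
$$

The mean, variance, and third cumulant of $V_\theta$ are therefore

$$
m_\theta=\frac n{2\sinh\theta},\qquad
s_\theta^2=\frac{n\cosh\theta}{2\sinh^3\theta},\qquad
c_\theta=\frac{n(2\cosh^2\theta+1)}{2\sinh^5\theta}.
$$

For $\theta\ge R$, these give $c_\theta/s_\theta^3\le6/\sqrt{2n\tanh\theta}\le6/\kappa$.

Since (1) holds for every positive order, $V_\theta$ is a sum of $N$ independent copies of a nonnegative variable $X_N$, for every $N$. Moreover,

$$
N\,\mathbb E|X_N-\mathbb EX_N|^3\le N\big[\mathbb EX_N^3+(\mathbb EX_N)^3\big]\to c_\theta
\qquad(N\to\infty).
$$

The Berry–Esseen theorem thus gives, uniformly in $z$ and in $\theta\ge R$,

$$
\Pr\{V_\theta>m_\theta+zs_\theta\}=Q(z)+O(1/\kappa). \tag{19}
$$

Put $h=\log(\sigma_2/\sigma_1)$, which is positive because $\epsilon$ is non-decreasing. We may assume $\kappa h\le\Delta$. We may also assume that $\kappa$ is large, since increasing $C$ covers bounded $\kappa$.

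Choose $\nu=\sigma_2$, and choose $c$ with $\Pr\{V_R>c\}=\epsilon_2$. For $0\le t\le h$, let $\theta_t=\theta(\sigma_2e^{-t})\ge R$. Theorem 1 gives $\Pr\{V_{\theta_h}>c\}\le\epsilon_1$. By (19),

$$
\begin{aligned}
z_2&:=\frac{c-m_R}{s_R}=Q^{-1}(\epsilon_2)+O(1/\kappa),\\
z_1&:=\frac{c-m_{\theta_h}}{s_{\theta_h}}\ge Q^{-1}(\epsilon_1)-O(1/\kappa).
\end{aligned} \tag{20}
$$

Differentiating $\sinh\frac{R+\theta_t}2=e^t\sinh R$ yields

$$
\frac{d\theta_t}{dt}=2\tanh\frac{R+\theta_t}2\le2\min\{\tanh\theta_t,\ e^t\tanh R\}. \tag{21}
$$

Also,

$$
-\frac{d\log s_\theta}{d\theta}=\frac{3\coth\theta-\tanh\theta}2,\qquad
-\frac{dm_\theta}{d\theta}=s_\theta\sqrt{\frac n2\coth\theta}.
$$

The first identity and (21) give $1\le s_{\theta_t}/s_{\theta_h}\le e^{3h}$. For the second, bound the minimum in (21) by the geometric mean of its two terms. This gives $-dm_{\theta_t}/dt\le\kappa e^{t/2}s_{\theta_t}$. Hence

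$$
z_1=z_2\frac{s_R}{s_{\theta_h}}+\frac{m_R-m_{\theta_h}}{s_{\theta_h}}
\le z_2+(e^{3h}-1)|z_2|+\kappa h\,e^{7h/2}
=z_2+\kappa h+O(1/\kappa).
$$

Together with (20), this proves (17).

### B. Attainment by Spherical Codes

Concavity of $\tanh$ gives $\kappa^2\ge2\tanh(1)\min(n,\log M)$, so $\kappa\to\infty$.

Let $\chi=\|(G_2,\dots,G_n)\|$. The cotangent of the angle between a fixed direction and a uniform direction is distributed as $G_1/\chi$. Its tail is

$$
\Omega(j)=A_n\int_j^\infty(1+y^2)^{-n/2}\,dy,\qquad
A_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\sim\sqrt{\frac n{2\pi}} .
$$

Define $j_0>0$ by $\Omega(j_0)=1/M$, and put

$$
\kappa_0^2=\frac{2nj_0^2}{j_0^2+2}=2n\tanh\Big(\frac12\log(1+j_0^2)\Big).
$$

We first show that $\kappa_0\ge(1-o(1))\kappa$. Fix $0<\alpha<1$, and let $j=\sqrt{e^{2\alpha R}-1}$ and $j'=\sqrt{e^{2R}-1}$. Then $j\le\sqrt\alpha\,j'$ and $j'\ge\sqrt{2R}$, so

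$$
M\Omega(j)\ge A_n(j'-j)\ge A_n(1-\sqrt\alpha)\sqrt{2R}\to\infty .
$$

Eventually $j_0\ge j$, and thus $\kappa_0^2\ge2n\tanh(\alpha R)\ge\alpha\kappa^2$. Letting $\alpha\uparrow1$ proves the claim.

Now use codewords of unit norm. The cotangent of the angle between the output and the transmitted codeword is distributed as $Z_\sigma=(\sigma^{-1}+G_1)/\chi$. Shannon's cone-packing bound [2] states that every such code satisfies

$$
\epsilon(\sigma)\ge\Pr\{Z_\sigma\le j_0\}. \tag{22}
$$

For independent uniform codewords and $\eta>0$, the union bound gives

$$
\mathbb E\{\epsilon(\sigma)\}\le\Pr\{Z_\sigma\le j_0e^\eta\}+M\Omega(j_0e^\eta). \tag{23}
$$

Take $\eta=\kappa_0^{-3/2}$. The weighted arithmetic–geometric mean inequality gives

$$
\frac{1+e^{2\eta}y^2}{1+y^2}\ge\exp\frac{2\eta y^2}{1+y^2}.
$$

For $y\ge j_0$, we have $ny^2/(1+y^2)\ge\kappa_0^2/2$. Rescaling the integral that defines $\Omega$ therefore shows that

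$$
M\Omega(j_0e^\eta)\le e^{-\eta(\kappa_0^2/2-1)}\to0 .
$$

The variable $\chi-\sqrt n$ tends in law to $\mathcal N(0,1/2)$ and is independent of $G_1$. For either $j=j_0$ or $j=j_0e^\eta$, it follows that

$$
\kappa_0\left(\frac{j\chi-G_1}{j\sqrt n}-1\right)\to\mathcal N(0,1)\quad\text{in law}.
$$

The event $Z_\sigma\le j$ is the event $j\chi-G_1\ge1/\sigma$, and $\kappa_0\eta\to0$. Thus, at $\sigma(z)=e^{z/\kappa_0}/(j_0\sqrt n)$, the right sides of (22) and (23) both tend to $\Phi(z)$.

Choose $z'<\Phi^{-1}(\epsilon_1)$ and $z''>\Phi^{-1}(\epsilon_2)$. By (23), eventually some code has $\epsilon(\sigma(z'))\le\epsilon_1$. By (22), the same code has $\epsilon(\sigma(z''))\ge\epsilon_2$. The logarithm of the ratio of these noise levels is $(z''-z')/\kappa_0$. Let $z''-z'$ decrease to $\Delta$ sufficiently slowly, and combine with (17). ∎

## Appendix B: Proof of Theorem 4

We use the following result of Pinelis [18], which sharpens an inequality of Nayar and Tkocz [19]. If $\mathbf S_1,\dots,\mathbf S_k$ are independent and uniform on the unit sphere of $\mathbb R^n$, then for all real $a_l$ and $r$,

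$$
\Pr\Big\{\Big\|\sum_la_l\mathbf S_l\Big\|>r\Big\}
\le\frac{2e^3}9\Pr\Big\{\Big(\frac1n\sum_la_l^2\Big)^{1/2}\|\mathbf G\|>r\Big\}. \tag{24}
$$

If the first SIC error occurs at stage $j$, then that stage fails with all earlier codewords correctly removed. Condition on the messages and on $\mathbf O_j$, and undo this rotation. The remaining disturbance $\mathbf W$ is distributed as $\sigma\mathbf G$ plus independent uniform vectors on spheres of squared radii at most $nP_l$, for $l>j$.

The vector $\sigma\mathbf G$ is the weak limit of $\sigma\sqrt{n/k}\sum_{l\le k}\mathbf S_l$ as $k\to\infty$. Since $\{\|\mathbf w\|>r\}$ is open, (24) passes to the limit:

$$
\Pr\{\|\mathbf W\|>r\}\le\frac{2e^3}9\Pr\{s_j\|\mathbf G\|>r\}. \tag{25}
$$

Break decoding ties by the smallest index. Each decision region is then convex, and it either contains its codeword or is empty. Along any ray from the transmitted codeword, the error set is therefore a half-line or is empty.

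Both $\mathbf W$ and $s_j\mathbf G$ have a uniform direction, independent of a continuously distributed norm. Applying (25) on each ray bounds the stage error probability by $2e^3/9$ times the single-user error probability of codebook $j$ at noise level $s_j$. By (15), the latter is at most $e^{-nE(R_j,\nu_j/s_j)}$. Summing over $j\le i$ completes the proof. ∎
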